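# The exact linear rate of Broyden's method under strong metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broyden's method for a generalized equation $f(x)+F(x)\ni0$ in Hilbert spaces when the error in the initial approximation of the derivative need not be compact. Suppose that $Df$ is Lipschitz continuous near a solution at which $f+F$ is strongly metrically subregular with constant $\lambda$. Suppose also that $\lambda$ times the essential norm of the initial error is at most $\delta<1/2$. We prove that every Broyden sequence converging to this solution has $r$-linear factor at most $\rho(\delta)=\delta+\delta^7/2+O(\delta^9)$, where $\rho$ is an explicit algebraic function, and that this factor is attained. As $\delta\to1/2$, the usual bound $\delta/(1-\delta)$ tends to $1$, whereas $\rho(\delta)$ tends to $0.50529\ldots$

**Keywords.** Generalized equation, Broyden update, strong metric subregularity, essential norm, $r$-linear convergence, worst-case rate.

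**AMS Subject Classification (2020).** Primary: 49J53. Secondary: 65J15, 90C53.

## 1 Introduction

This paper is about the speed with which Broyden's method [3] solves the generalized equation

$$f(x)+F(x)\ni0. \tag{1}$$

The spaces $X$ and $Y$ are real Hilbert spaces, $f:X\to Y$ is continuously Fréchet differentiable, and $F:X\rightrightarrows Y$ has closed graph. Starting from $x_0$ and a bounded linear operator $B_0$, the method finds $x_{k+1}$ from

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0 \tag{2}$$

and, with $s_k=x_{k+1}-x_k$ and $y_k=f(x_{k+1})-f(x_k)$, sets

$$B_{k+1}=B_k+\frac{\langle s_k,\cdot\rangle(y_k-B_ks_k)}{\|s_k\|^2}. \tag{3}$$

If $s_k=0$, then $x_k$ solves (1) and the method stops. We call an infinite sequence produced in this way a *Broyden sequence*. Our basic assumption is the following.

**Definition 1.1** (strong metric subregularity). *Let $0\in H(\bar x)$. The mapping $H:X\rightrightarrows Y$ is strongly metrically subregular at $\bar x$ for $0$, with constant $\lambda>0$ and neighborhood $U$, if*

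$$\|x-\bar x\|\le\lambda\,d(0,H(x))\quad\text{for all }x\in U.$$

Two related properties ensure that (2) can be solved. The mapping $H$ is *metrically regular* with constant $\lambda$ if $d(x,H^{-1}(y))\le\lambda d(y,H(x))$ for $(x,y)$ near $(\bar x,0)$. It is *strongly metrically regular* if $H^{-1}$ has a single-valued Lipschitz localization around $(0,\bar x)$.

The local theory of the method goes back to Broyden, Dennis and Moré [4]; Bonnans [2] treated variational inequalities. In infinite dimensions, much depends on the initial error $E_0=B_0-Df(\bar x)$. For equations, Sachs [11] obtained superlinear convergence when $E_0$ is a Hilbert–Schmidt operator. Griewank [5] showed that the asymptotic rate is controlled by the essential norm of $E_0$, so that compactness suffices; see also [7]. The explicit superlinear rates in $\mathbb R^n$ of Lin, Ye and Zhang [9] involve the Frobenius norm of the initial error, which the operator norm does not control uniformly in $n$.

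For (1), Aragón Artacho, Belyakov, Dontchev and López [1] proved local $q$-linear convergence under metric regularity and the condition

$$\lambda\|E_0\|\le\delta<1/2. \tag{4}$$

Their superlinear result needs further Hilbert–Schmidt assumptions. Under (4) alone, their proof gives any factor larger than $\delta/(1-\delta)$, and we know of no better bound for (1). But $\delta/(1-\delta)$ is also the worst-case factor when $B_k$ is never updated, as the scalar example $f(x)=x$, $F=0$, $B_k=1-\delta$ shows. This raises a question: *what does the Broyden update achieve when the initial error is merely small?*

We answer it exactly under strong metric subregularity. The answer is the following function, which is well defined by Lemma 2.2.

**Definition 1.2** (the factor $\rho$). *For $0\le\delta\le1/2$, let $p\in[0,2/9)$ solve the first equation below, and define $\rho(\delta)$ by the second:*

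$$\Delta(p):=\frac{p(1-p-p^2)^2}{(1-p)^3}=\delta^2,\qquad \rho(\delta)=\frac{\delta}{\sqrt{1+\delta^2-p-p^2}}. \tag{5}$$

Let $Df$ be Lipschitz continuous near $\bar x$, and let $\lambda$ be a constant of strong metric subregularity. Theorem 4.3 shows that under (4) every Broyden sequence converging to $\bar x$ satisfies

$$\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\rho(\delta). \tag{6}$$

The norm in (4) may even be replaced by the essential norm. For affine $f$ satisfying (4), we also obtain the dimension-free estimate $\|x_k-\bar x\|\le7\rho(\delta)^k\|x_0-\bar x\|$, as long as the iterates remain in $U$. Theorem 5.1 shows that $\rho(\delta)$ is attained. Some rounded values are:

| $\delta$ | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|
| $\delta/(1-\delta)$ | 0.25 | 0.42857 | 0.66667 | 1 |
| $\rho(\delta)$ | 0.20001 | 0.30011 | 0.40091 | 0.50529 |

Even for linear equations, no Krylov method preconditioned by $B_0$ can guarantee a factor below $\delta$ (Example 5.2). Thus the Broyden update, which enforces only the latest secant equation, comes within $1.1\%$ of that limit throughout the range (4).

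Our sharpness statement concerns generalized equations with a given subregularity constant. For $F=0$, or when $\lambda$ is the Lipschitz constant of a localization of $(f+F)^{-1}$, we only locate the worst-case factor in $[\delta,\rho(\delta)]$.

Section 2 reduces the problem to one about products of projections. Section 3 proves a scalar inequality from which Section 4 builds a Lyapunov function. Bounding a logarithmic rate by a constant plus a telescoping term is a standard device of ergodic optimization, recently used by Yang and Yuan [12] for the Barzilai–Borwein method. Section 5 contains the lower bounds.

The essential norm $\|A\|_e$ is the distance from $A$ to the compact operators, and $\|A\|_{HS}$ is the Hilbert–Schmidt norm. We write $e_k=x_k-\bar x$, $E_k=B_k-Df(\bar x)$ and

$$u_k=s_k/\|s_k\|,\qquad P_k=\langle u_k,\cdot\rangle u_k,\qquad T_0=I,\qquad T_{k+1}=T_k(I-P_k).$$

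## 2 Preliminaries

The following result is used only for the existence statement in Theorem 4.3.

**Theorem 2.1** ([1, Theorem 4.3]). *Let $Df$ be Lipschitz continuous near $\bar x$, let $f+F$ be metrically regular at $\bar x$ for $0$ with constant $\lambda$, and let $\lambda\|E_0\|<1/2$. Then $\bar x$ has a neighborhood $O$ such that, from any $x_0\in O$, some run of the method stays in $O$ and either stops at a solution or converges to $\bar x$. Under strong metric regularity this is the only run in $O$.*

**Lemma 2.2.** *The function $\Delta$ is strictly increasing on $[0,1/3]$, and $\rho$ is well defined and continuous on $[0,1/2]$. For $0<\delta\le1/2$,*

$$\delta^2<p+p^2<3/11,\qquad \delta<\rho(\delta)<1.011\,\delta.$$

*Moreover, $\rho(\delta)=\delta+\delta^7/2+O(\delta^9)$.*

*Proof.* We have $\Delta(2/9)=6962/27783>1/4$, and

$$\frac{\Delta'(p)}{\Delta(p)}=\frac{(1+2p)(1-3p+p^2)}{p(1-p)(1-p-p^2)},\qquad p+p^2-\Delta(p)=\frac{p^3(1-2p^2)}{(1-p)^3}.$$

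The last expression equals $1-\delta^2/\rho(\delta)^2$. It increases on $[0,2/9]$ from $0$ to less than $0.0211$. The assertions follow, since $p+p^2<22/81$ and $p=\delta^2+O(\delta^4)$. $\square$

Next we remove the nonlinearity of $f$ and the compact part of $E_0$. The splitting of $E_0$ is in the spirit of [5, 7].

**Proposition 2.3.** *Let $Df$ be Lipschitz continuous near $\bar x$, let $f+F$ be strongly metrically subregular at $\bar x$ for $0$ with constant $\lambda$, and let $\lambda\|E_0\|_e<\delta<1/2$. For every Broyden sequence converging to $\bar x$ there are nonnegative numbers $\varepsilon_k\to0$ such that, for all large $k$,*

$$\|e_{k+1}\|\le\delta\|T_ks_k\|+\varepsilon_k\|s_k\|. \tag{7}$$

*Proof.* Write $E_0=G+H_0$, where $\lambda\|G\|\le\delta$ and $H_0$ has finite rank. Put $H_k=E_k-GT_k$ and $\omega_k=(y_k-Df(\bar x)s_k)/\|s_k\|$. By (3),

$$H_{k+1}=H_k(I-P_k)+\langle u_k,\cdot\rangle\omega_k.$$

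Computing in an orthonormal basis that contains $u_k$, we get

$$\|H_{k+1}\|_{HS}^2=\|H_k\|_{HS}^2-\|H_ku_k\|^2+\|\omega_k\|^2. \tag{8}$$

By (2), the set $(f+F)(x_{k+1})$ contains

$$y_k-B_ks_k=\|s_k\|(\omega_k-H_ku_k)-GT_ks_k. \tag{9}$$

Hence (7) holds for large $k$ with $\varepsilon_k=\lambda(\|H_ku_k\|+\|\omega_k\|)$.

It remains to show that $\varepsilon_k\to0$. Let $\Sigma_n=(\sum_{k\le n}\|e_k\|^2)^{1/2}$. The Lipschitz condition gives $\|\omega_k\|=O(\|e_k\|+\|e_{k+1}\|)$. Summing (8), we find $C>0$ such that

$$\Big(\sum_{k<n}\varepsilon_k^2\Big)^{1/2}\le C(1+\Sigma_n)\quad\text{for all }n.$$

For large $k$ we have $\|s_k\|\le\nu:=(1-2\delta)/(2C)$, and then (7) gives $(1-\delta)\|e_{k+1}\|\le\delta\|e_k\|+\nu\varepsilon_k$. By Minkowski's inequality,

$$(1-\delta)\Sigma_n\le C'+\delta\Sigma_n+\tfrac12(1-2\delta)(1+\Sigma_n),$$

with $C'$ independent of $n$. Thus $\Sigma_n$ is bounded, and so $\sum\varepsilon_k^2<\infty$. $\square$

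## 3 An inequality in two variables

Fix $\delta\in(0,1/2]$ and put $R=\rho(\delta)^2$, $v_*=p+p^2$ and $\bar\gamma=21/16$. On the rectangle $\Omega=(0,3/8]\times[0,1]$, with points $z=(a,c)$, define the functions

$$\tau=a(1-c),\qquad v=a(1-c^2),\qquad \kappa=1-v=1-2\tau+\frac{\tau^2}{a},$$

$$r=\frac{\delta^2}{\delta^2+\kappa},\qquad \gamma_+=\frac ar,\qquad \gamma=a+\frac{(1-\tau)^2}{\kappa}.$$

In Section 4, the numbers $\gamma$ and $\gamma_+$ will label quadratic forms that measure the error before and after a step, and $r$ will bound the ratio of their values. A single step can have $r>R$. Our aim is to show that such steps are compensated by others.

Note that $r\ge R$ if and only if $v\ge v_*$. We will also use

$$b:=1+a-\gamma=\frac{a(1-a)(1-c)^2}{1-a+ac^2}\in[0,a]. \tag{10}$$

In particular, $\gamma\ge1$ on $\Omega$.

**Lemma 3.1.**

(i) *For $0<\theta\le\bar\gamma$ and $c\in[0,1]$ there is exactly one $a\in(0,3/8]$ with $\gamma_+(a,c)=\theta$. It is continuous in $(\theta,c)$ and strictly decreasing in $c$.*

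(ii) *If $\gamma_+\le\bar\gamma$, then $\gamma\le\bar\gamma$.*

(iii) *If $r\ge R$, then $\gamma_+\ge\gamma$. If $r>R$, then $\gamma_+>\gamma$.*

*Proof.* (i) From $\delta^2\gamma_+=(1+\delta^2)a-a^2(1-c^2)$ we obtain

$$\delta^2\,d\gamma_+=(1+\delta^2-2v)\,da+a^2\,d(c^2), \tag{11}$$

and both coefficients are positive. Also $\gamma_+\to0$ as $a\to0$, while

$$\gamma_+\ge a(5-4v)\ge a(5-4a) \tag{12}$$

shows that $\gamma_+\ge\bar\gamma$ at $a=3/8$.

(ii) By (12), $\gamma_+\ge a(7+3c^2)/2$. By (10), $\gamma-1\le a-a(1-c)^2/2$. Therefore

$$5\gamma_+-21(\gamma-1)\ge a(18c^2-21c+7)>0,$$

which gives $\gamma-1\le5/16$.

(iii) Write $v=q+q^2$ with $p\le q<1/3$. Here $\tau>0$ and $2\tau-v=\tau^2/a$. The identity

$$\frac{(1-q)^3}{q}\,\tau^2-(1-\tau)^2(2\tau-q-q^2)=(\tau-q)^2\Big(1+\frac1q-2\tau\Big)$$

shows that $(1-\tau)^2\le a(1-q)^3/q=a\kappa^2/\Delta(q)$. Consequently

$$\gamma_+-\gamma=\frac{a\kappa}{\delta^2}-\frac{(1-\tau)^2}{\kappa}\ge a\kappa\Big(\frac1{\Delta(p)}-\frac1{\Delta(q)}\Big),$$

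and Lemma 2.2 applies. $\square$

For fixed $a$, the expression (10) decreases from $a$ to $0$ as $c$ runs through $[0,1]$, with nonzero derivative for $c<1$. Hence each level set $\gamma=\text{const}\in[1,\bar\gamma]$ is a continuous curve, smooth where $c<1$. It is parameterized by $a>0$ with $\gamma-1\le a\le3/8$, and $v\to0$ at its lower end.

We need the derivative $m=d\log r/d\log a$ along such a curve. There $db=da$, and

$$\kappa=\frac{(1-\tau)^2}{1-b},\qquad \Big(\frac{\tau}{1-\tau}\Big)^2=\frac{ab}{(1-a)(1-b)}.$$

Logarithmic differentiation and $d\log r=-(1-r)\,d\log\kappa$ give

$$m=(1-r)\Big(\frac{\tau}{1-a}+\frac{a(\tau-b)}{b(1-b)}\Big).$$

Since $\kappa=1-\tau-\tau c$ and $\tau-b=c\tau(1-\tau)/\kappa$, this becomes

$$m=\frac{(1-r)a}{1-a}\Big(1+\frac{c^2}{w}\Big)>0,\qquad w:=\frac{(1-c)(1-\tau)}{1-2\tau}. \tag{13}$$

**Lemma 3.2.** *Let $z_1=(a_1,c_1)\in\Omega$ satisfy $r(z_1)\ge R$ and $\theta:=\gamma_+(z_1)\le\bar\gamma$. Then $m(z_1)\le9/10$. If $z_2=(a_2,c_2)\in\Omega$ satisfies $c_2<1$ and $\gamma_+(z_2)=\theta\le\gamma(z_2)$, then $m(z_1)\le m(z_2)$.*

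*Proof.* At $z_1$ we have $\delta^2\le v\le1$, so

$$\theta(1-c_1^2)=\frac vr=\frac{v(1+\delta^2-v)}{\delta^2}\ge1. \tag{14}$$

Thus $\theta\ge1$ and $c_1^2\le5/21<1/4$. As $w\ge1-c$, formula (13) gives $m(z_1)\le\frac35\cdot\frac32=\frac9{10}$.

By Lemma 3.1(iii), $r(z_2)\le R$. Hence $a_2\le a_1$ and $c_1\le c_2$. We compare the two factors in (13) along the curve $\gamma_+=\theta$, on which $r=a/\theta$.

For the first factor, (11) gives

$$-\frac{d}{d(c^2)}\log\frac{(1-r)a}{1-a}=\frac{a}{1+\delta^2-2v}\Big(\frac1{1-a}-\frac a{\theta-a}\Big).$$

Let $N$ be the maximum of the right side on the curve. The expression in parentheses increases with $\theta$. It is also nondecreasing in $a$, being equal to $1+\frac{a(\theta-1)}{(1-a)(\theta-a)}$. Furthermore,

$$(1+\delta^2-2v)^2=(1+\delta^2)^2-4\delta^2\theta(1-c^2)\ge\tfrac{25}{16}-\theta,$$

and by (12), $a\le13/40$ when $\theta\le6/5$. It follows that

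$$N\le\tfrac34\big(\tfrac85-\tfrac25\big)=0.9,\qquad\text{and}\qquad N\le\tfrac{13}{24}\big(\tfrac{40}{27}-\tfrac{13}{35}\big)<0.61\ \text{ if }\theta\le\tfrac65. \tag{15}$$

For the second factor, note that $\tau$ and $w$ decrease along the curve as $c$ increases. With $w_i=w(z_i)$, we get

$$\log\frac{1+c_2^2/w_2}{1+c_1^2/w_1}\ge\log\frac{w_2+c_2^2}{w_2+c_1^2}\ge\frac{c_2^2-c_1^2}{w_2+c_2^2}.$$

It therefore suffices to prove that $N(w_2+c_2^2)\le1$.

At $z_2$ we have $v\le v_*<3/11$ and $\tau=v/(1+c_2)$. Hence $w_2+c_2^2\le\chi(c_2)$, where

$$\chi(c)=1-c+c^2+\frac{3(1-c)}{5+11c}.$$

This function is convex on $[0,1]$, with $\chi(0)=1.6$, $\chi(0.3)<1.05$ and $\chi(1)=1$.

If $c_2\ge0.3$, then $N\chi(c_2)\le0.9\cdot1.05<1$. If $c_2<0.3$, then $a_2\le(3/11)/0.91<0.3$, and (10) gives $b(z_2)\ge0.7^3a_2$. In that case

$$\theta\le\gamma(z_2)\le1+0.3\,(1-0.7^3)<6/5,$$

so (15) yields $N\chi(c_2)\le0.61\cdot1.6<1$. $\square$

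**Proposition 3.3.** *There is a continuous nondecreasing function $\psi:(0,\bar\gamma]\to[0,9\log\bar\gamma]$ such that*

$$r\,e^{-\psi(\gamma_+)}\le R\,e^{-\psi(\gamma)} \tag{16}$$

*at every point of $\Omega$ where $\gamma_+\le\bar\gamma$.*

*Proof.* Let $\mu(\theta)$ be the maximum of $m$ on the set $\{\gamma_+=\theta,\ r\ge R\}$, with $\mu(\theta)=0$ if this set is empty. By the equalities in (14), the set is the part of the curve $\gamma_+=\theta$ where $\theta(1-c^2)\ge v_*/R$. So $\mu$ vanishes on $(0,1)$ and is continuous apart from a jump at $v_*/R$. By Lemma 3.2, $\mu\le9/10$. Define

$$\psi(\theta)=\int_0^\theta\frac{\mu(t)}{1-\mu(t)}\,\frac{dt}{t},\qquad \Lambda=\log r-\psi(\gamma_+).$$

Consider an arc of a level curve of $\gamma$ on which $\gamma_+\le\bar\gamma$. There $\Lambda$ is continuous, and locally Lipschitz where $c<1$. Since $d\log\gamma_+/d\log a=1-m$,

$$\frac{d\Lambda}{d\log a}=\frac{m-\mu(\gamma_+)}{1-\mu(\gamma_+)}\quad\text{almost everywhere.} \tag{17}$$

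Take a point with $\gamma_+\le\bar\gamma$, so that also $\gamma\le\bar\gamma$. We must show that $\Lambda\le\log R-\psi(\gamma)$. This is clear if $r\le R$ and $\gamma_+\ge\gamma$. In the two remaining cases, we reach such a point by moving along the level curve of $\gamma$ without decreasing $\Lambda$.

If $r>R$, we decrease $a$. As long as $r\ge R$ and $\gamma_+\le\bar\gamma$, we have $m\le\mu(\gamma_+)<1$. Thus $\gamma_+$ decreases, so the condition $\gamma_+\le\bar\gamma$ persists, and by (17) $\Lambda$ does not decrease. Since $v\to0$ at the lower end of the curve, we arrive at a point with $r=R$. There $\gamma_+\ge\gamma$ by Lemma 3.1(iii).

If $\gamma_+<\gamma$, we increase $a$ until $\gamma_+$ first equals $\gamma$. This happens because $\gamma_+\ge\bar\gamma$ at $a=3/8$. On the way, $m\ge\mu(\gamma_+)$ by Lemma 3.2, so $\Lambda$ does not decrease. At the final point, $r\le R$ by Lemma 3.1(iii). $\square$

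## 4 Rate of convergence of the Broyden update

We keep the notation of Section 3. For an operator $T$ on $X$ with $\|T\|\le1$, the formula $|x|_T^2=\|x\|^2-\|Tx\|^2$ defines a seminorm. Put

$$Q_\theta(x,T)=\|x\|^2-\frac{|x|_T^2}{\theta}\qquad(\theta>0).$$

This is nondecreasing in $\theta$ and lies between $(1-1/\theta)\|x\|^2$ and $\|x\|^2$.

**Lemma 4.1.** *Let $\|T\|\le1$, $s=x_+-x\ne0$ and $T_+=T(I-P)$, where $P$ is the orthogonal projection onto the span of $s$. Suppose that, for some $\varepsilon\in[0,1]$,*

$$\|x_+\|^2\le\delta^2\big(\|Ts\|^2+\varepsilon\|s\|^2\big). \tag{18}$$

*Then for every $\theta\in[1,\bar\gamma]$ there is a point of $\Omega$ at which $\gamma_+=\theta$ and*

$$Q_\theta(x_+,T_+)\le r\,Q_\gamma(x,T)+4\varepsilon\|s\|^2. \tag{19}$$

*Proof.* By scaling, assume $\|s\|=1$. Put $t=\langle x_+,s\rangle$ and $h=x_+-ts=x+(1-t)s$. Then $|t|<1$ and

$$\|x\|^2=\|x_+\|^2+1-2t,\qquad |x_+|_{T_+}^2=t^2+|h|_T^2,\qquad |s|_T^2\le1+\varepsilon-\frac{\|x_+\|^2}{\delta^2}.$$

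For $0<a<1$, let $\tilde\kappa=1-2t+t^2/a\ge(1-t)^2$ and $\tilde\gamma=a+(1-t)^2/\tilde\kappa$. By the Cauchy–Schwarz inequality,

$$|x|_T^2\le\big(|h|_T+(1-t)|s|_T\big)^2\le\tilde\gamma\Big(\frac{|h|_T^2}{a}+\tilde\kappa|s|_T^2\Big).$$

Combining these relations gives

$$Q_{\tilde\gamma}(x,T)\ge\Big(1+\frac{\tilde\kappa}{\delta^2}\Big)\|x_+\|^2-\frac{|x_+|_{T_+}^2}{a}-\tilde\kappa\varepsilon.$$

On the curve $\gamma_+=\theta$ we have $a=r\theta$ and $r\tilde\kappa=r(1-2t)+t^2/\theta\le4$. Multiplying by $r$, we obtain (19) at any point of this curve where

$$\tilde\kappa\ge\kappa\quad\text{and}\quad\tilde\gamma\le\gamma. \tag{20}$$

Let $(a_0,0)$ be the point of the curve with $c=0$. Along the curve, $\tau$ takes every value in $[0,a_0]$. If $t\in[0,a_0]$, choose the point with $\tau=t$; then (20) holds with equalities.

If $t>a_0$, choose $c=0$, where $\kappa=1-a$ and $\gamma=1$. Then (20) follows from $\tilde\kappa=1-a+(t-a)^2/a$ and $(1-t)^2\le(1-a)^2$.

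If $t<0$, choose $c=1$, where $\kappa=1\le\tilde\kappa$ and $\gamma=1+a\ge\tilde\gamma$. $\square$

**Proposition 4.2.** *The function*

$$V(x,T)=\max_{1\le\theta\le\bar\gamma}e^{-\psi(\theta)}Q_\theta(x,T)$$

*satisfies $\|x\|^2/49\le V(x,T)\le\|x\|^2$. Under the assumptions of Lemma 4.1,*

$$V(x_+,T_+)\le\rho(\delta)^2\,V(x,T)+4\varepsilon\|s\|^2. \tag{21}$$

*Proof.* The upper bound holds because $\psi\ge0$. For the lower bound, take $\theta=\bar\gamma$ and use $\frac{21}{5}(\frac{21}{16})^9<49$. To prove (21), multiply (19) by $e^{-\psi(\theta)}$. By Lemma 3.1(ii), $\gamma\in[1,\bar\gamma]$, and in particular $Q_\gamma(x,T)\ge0$. Now apply (16) and maximize over $\theta$. $\square$

We can now prove the upper bound announced in the introduction.

**Theorem 4.3.** *Let $Df$ be Lipschitz continuous near $\bar x$, and let $f+F$ be strongly metrically subregular at $\bar x$ for $0$ with constant $\lambda$ and neighborhood $U$.*

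(i) *If $\lambda\|E_0\|_e\le\delta<1/2$, then every Broyden sequence converging to $\bar x$ satisfies*

$$\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\rho(\delta).$$

(ii) *If $f$ is affine, $0<\delta\le1/2$ and $\lambda\|E_0\|\le\delta$, then, as long as the iterates remain in $U$,*

$$\|x_k-\bar x\|\le7\rho(\delta)^k\|x_0-\bar x\|.$$

(iii) *If (4) holds and $f+F$ is also metrically regular at $\bar x$ for $0$ with constant $\lambda$, then $\bar x$ has a neighborhood $O$ such that, from any $x_0\in O$, some run of the method stays in $O$ and either stops at a solution or satisfies (6). Under strong metric regularity this is the only run in $O$.*

*Proof.* (i) Since $\rho$ is continuous, we may increase $\delta$ slightly and assume $\lambda\|E_0\|_e<\delta$. Squaring (7), we see that for large $k$ condition (18) holds with $(x,x_+,T)=(e_k,e_{k+1},T_k)$ and with $\varepsilon=\varepsilon_k'\to0$. Also by (7), eventually $\|e_{k+1}\|\le\|s_k\|/2$, and hence $\|s_k\|\le2\|e_k\|$. Proposition 4.2 then gives

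$$V(e_{k+1},T_{k+1})\le\big(\rho(\delta)^2+784\,\varepsilon_k'\big)V(e_k,T_k).$$

The assertion follows from $\|e_k\|^2\le49\,V(e_k,T_k)$.

(ii) Here (9) holds with $G=E_0$, $H_k=0$ and $\omega_k=0$. Thus (18) holds with $\varepsilon=0$ at every step, and Proposition 4.2 gives $\|e_k\|^2\le49\rho(\delta)^{2k}\|e_0\|^2$.

(iii) Apply (i) to the run provided by Theorem 2.1. $\square$

## 5 Two examples

The first example shows that $\rho(\delta)$ cannot be decreased. It uses the relation between products of projections and triangular parts of Gram matrices, known from work on the Kaczmarz algorithm by Kwapień and Mycielski [8] and Haller and Szwarc [6].

**Theorem 5.1.** *Let $0<\delta\le1/2$, $X=Y=\ell^2$, $f(x)=x$ and $B_0=(1-\delta)I$. There is a mapping $F$ with closed graph such that:*

(i) *$f+F$ is strongly metrically subregular at $0$ for $0$ with constant $1$ and neighborhood $\ell^2$, and $(f+F)^{-1}$ is a Lipschitz continuous function on $\ell^2$;*

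(ii) *there are nonzero starting points, arbitrarily close to $0$, for which every inclusion (2) has exactly one solution and $\|x_k\|=\rho(\delta)^k\|x_0\|$ for all $k$.*

*Proof.* We first construct the iterates. Write $\rho=\rho(\delta)$ and $\kappa_*=1-p-p^2$, and put

$$\sigma=\frac{\rho^2}{1-\rho^2}=\frac{\delta^2}{\kappa_*},\qquad \beta=\frac{(1-p)^2}{\kappa_*}.$$

By (5), $\beta\sigma=p/(1-p)$ and $1-\beta^2\sigma=(1-2p)/\kappa_*$. Let $M$ be the matrix with entries $M_{kl}=\beta\rho^{k-l}$ for $k>l\ge0$ and zero otherwise. Since $\rho\ge\delta$ and $p<2/9$,

$$\|M\|\le\frac{\beta\rho}{1-\rho}=\beta\sigma\Big(1+\frac1\rho\Big)\le\frac p{1-p}+\frac{\sqrt{p(1-p)}}{\kappa_*}\le\frac27+\frac{9\sqrt{14}}{59}<1.$$

The inverse $A=(I+M)^{-1}$ is lower triangular with entries $\alpha_{k-l}$, where $\alpha_0=1$ and $\sum_i\alpha_i\rho^i=(1+\beta\sigma)^{-1}=1-p$. The matrix $\Gamma=A+A^*-I$ has unit diagonal and satisfies

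$$(I+M)\Gamma(I+M)^*=I-MM^*. \tag{22}$$

It is therefore positive definite, and so it is the Gram matrix of unit vectors $u_0,u_1,\ldots\in\ell^2$. Set $x_k=-\sum_{l\ge k}\rho^lu_l$. Then $s_k=\rho^ku_k$ and

$$\|x_k\|^2=\frac{\rho^{2k}}{1-\rho^2}\Big(2\sum_{i\ge0}\alpha_i\rho^i-1\Big)=\frac{1-2p}{1-\rho^2}\,\rho^{2k}. \tag{23}$$

Let $g_k=T_ku_k$. From $T_k=I-\sum_{l<k}\langle u_l,\cdot\rangle g_l$ we get $u_k=\sum_{l\le k}A_{kl}g_l$. By (22), the Gram matrix of the $g_k$ is $I-MM^*$. In particular, $\|g_k\|^2\ge1-\beta^2\sigma$, and $\langle g_k,g_l\rangle\le0$ for $k\ne l$. By (23), the vectors $\eta_k=\delta T_ks_k$ satisfy

$$\|\eta_k\|^2\ge\rho^{2k}\sigma(1-2p)=\|x_{k+1}\|^2.$$

To construct $F$, identify $\ell^2$ with an orthogonal sum of countably many copies of itself. In the $i$th copy, place the pairs $(2^{-i}\eta_k,2^{-i}x_{k+1})$, $k\ge0$. We obtain a family of pairs $(\eta,\xi)$ with $0<\|\xi\|\le\|\eta\|$, whose first components have pairwise nonpositive inner products. The open balls with centers $\eta$ and radii $\|\eta\|/\sqrt2$ are disjoint, because

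$$\|\eta-\eta'\|^2\ge\|\eta\|^2+\|\eta'\|^2\ge\tfrac12(\|\eta\|+\|\eta'\|)^2.$$

Define

$$S(y)=\sum_{(\eta,\xi)}\max\Big\{0,\ 1-\frac{\sqrt2\,\|y-\eta\|}{\|\eta\|}\Big\}\,\xi.$$

Each term is $\sqrt2$-Lipschitz and vanishes outside its ball, so $S$ is $\sqrt2$-Lipschitz and $S(\eta)=\xi$. In the ball around $\eta$ we have $\|S(y)\|\le\|\eta\|-\sqrt2\|y-\eta\|\le\|y\|$. Hence $\|S(y)\|\le\|y\|$ everywhere, and $F=S^{-1}-I$ has closed graph and satisfies (i).

Since $f$ is the identity, $B_k=I-\delta T_k$. Thus (2) says that the next iterate is a fixed point of

$$x\mapsto S\big(\delta T_k(x-x_k)\big).$$

This map is a contraction, as $\sqrt2\delta<1$. By induction and $S(\eta)=\xi$, the method started at $2^{-i}x_0$ in the $i$th copy produces exactly the points $2^{-i}x_k$. Now (23) gives (ii). $\square$

Keeping only the pairs $(\eta_k,x_{k+1})$ with $k<n$ gives an example in dimension at most $n+1$ with $\|x_k\|=\rho^k\|x_0\|$ for $k\le n$. Hence $\rho(\delta)$ is also the smallest base for which an estimate like that in Theorem 4.3(ii) can hold uniformly over all finite dimensions.

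The second example is the classical lower bound for Krylov methods on a shift operator (see [10]), normalized to fit (4).

**Example 5.2.** Let $0<\delta\le1/2$, and let $Z$ be the right shift on $\ell^2$. Take $f(x)=x$, $F=0$ and $B_0=(1-\delta^2)(I+\delta Z)^{-1}$. Then $\lambda=1$ and

$$E_0=-\delta(\delta I+Z)(I+\delta Z)^{-1}.$$

This operator has norm $\delta$, because $\|(\delta I+Z)x\|=\|(I+\delta Z)x\|$ for all $x$. Let $x_0$ be a nonzero multiple of the first unit vector, and consider any method for which

$$x_{k+1}\in x_0+B_0^{-1}\operatorname{span}\{f(x_0),\ldots,f(x_k)\}.$$

Broyden's method is of this kind, since the range of $B_k-B_0$ lies in the span of $f(x_1),\ldots,f(x_k)$.

By induction, $x_k=\pi_k(Z)x_0$ for a polynomial $\pi_k$ of degree at most $k$ with $\pi_k(-1/\delta)=1$. The Cauchy–Schwarz inequality, applied to the coefficients of $\pi_k$, gives

$$\|x_k\|\ge\Big(\sum_{i=0}^k\delta^{-2i}\Big)^{-1/2}\|x_0\|\ge\sqrt{1-\delta^2}\;\delta^k\|x_0\|.$$

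Thus the worst-case factor of Broyden's method for equations lies in $[\delta,\rho(\delta)]$. We do not know whether it equals $\delta$.

## References

[1] F. J. Aragón Artacho, A. Belyakov, A. L. Dontchev, M. López, Local convergence of quasi-Newton methods under metric regularity. *Comput. Optim. Appl.* **58** (2014), 225–247. Numbering follows Research Report 2013-10, ORCOS, Vienna University of Technology.

[2] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.* **29** (1994), 161–186.

[3] C. G. Broyden, A class of methods for solving nonlinear simultaneous equations. *Math. Comp.* **19** (1965), 577–593.

[4] C. G. Broyden, J. E. Dennis, Jr., J. J. Moré, On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* **12** (1973), 223–245.

[5] A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* **24** (1987), 684–705.

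[6] R. Haller, R. Szwarc, Kaczmarz algorithm in Hilbert space. *Studia Math.* **169** (2005), 123–132.

[7] C. T. Kelley, E. W. Sachs, A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optim.* **1** (1991), 146–150.

[8] S. Kwapień, J. Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Math.* **148** (2001), 75–86.

[9] D. Lin, H. Ye, Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974 (2021).

[10] O. Nevanlinna, *Convergence of Iterations for Linear Equations*. Birkhäuser, Basel, 1993.

[11] E. W. Sachs, Broyden's method in Hilbert space. *Math. Programming* **35** (1986), 71–82.

[12] S. Yang, Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026).
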